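# The order of Gaussian moment information needed for probabilistic nonsingularity and bifurcation analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic $\mathcal D$-stability analysis computes the largest probability of instability that is compatible with given moments of an uncertain matrix. In nonsingularity and bifurcation analysis, instability typically has probability zero under any density, so the bound measures only what the moments fail to reveal. We ask how many moments are needed to make it small.

We consider $n\times n$ matrices whose entries are all uncertain and whose moments up to order $k$ are those of a standard Gaussian perturbation of a nominal matrix $A_0$, with no bound on the support. For real perturbations, we bound the worst-case probability of singularity from both sides for every $A_0$. It is of order $\sqrt{n/(n+k)}$ when $\|A_0\|^2\le (n-1)/2$. For complex perturbations and $\|A_0\|\le\sqrt n/4$, the worst-case probability of an imaginary eigenvalue is at least of order $n/\sqrt{n^2+k}$. For Hermitian perturbations and $A_0=0$ we find an exact threshold: an almost surely singular matrix can have the Gaussian moments up to order $k$ if and only if $k<2\lceil n/2\rceil$.

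## 1 Introduction

### 1.1 Motivations

Suppose that the entries of a real $4\times4$ matrix are modelled as independent standard normal variables. Under this model the matrix is invertible with probability one. Suppose, however, that we trust the model only through its moments up to order $k$. How large must $k$ be before invertibility can be guaranteed with probability $0.95$?

Piga and Benavoli [1] formulate such guarantees as moment problems and solve them by semidefinite relaxations. They observe that an unstable set of measure zero has probability $0$ under the uniform law, but upper probability $1$ when only the support is known. They list the origin and the imaginary axis among the instability regions of interest. It is then natural to ask how fast moment information closes the gap between $1$ and $0$.

For the matrix above, we will see that $k$ must be at least $32$. The obstacle lies in the information itself, so no improvement of the relaxation can remove it.

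### 1.2 Contribution

Let $\overline p_k$ be the worst-case probability when the moments up to order $k$ are those of $A_0$ plus a standard Gaussian matrix of size $n\ge2$. We prove three results.

1. **Nonsingularity, real perturbations.** For every $A_0$ and all integers $k,L\ge1$,
$$\frac{\kappa(A_0)}{3\sqrt{2n+k}}\le \overline p_k\le C_L\left(\frac{\kappa(A_0)}{\sqrt k}+\Big(\frac nk\Big)^L\right),$$
where $2\kappa(A_0)$ is the density at zero of the smallest singular value under the Gaussian law. If $\|A_0\|^2\le(n-1)/2$, then $k$ of order $n/\varepsilon^2$ is necessary and sufficient to reach a small risk level $\varepsilon$.

2. **Bifurcations, complex perturbations.** If $\|A_0\|\le\sqrt n/4$, excluding imaginary eigenvalues at a small risk level $\varepsilon$ requires $k$ of order at least $n^2/\varepsilon^2$. We do not prove a matching upper bound.

3. **An exact threshold, Hermitian perturbations.** For $A_0=0$, we construct a matrix that is always singular and has every Gaussian moment of order less than $2\lceil n/2\rceil$. One further order is impossible.

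### 1.3 Related works

Duality for moment problems is classical [2, 3]. For a scalar variable, the largest atom compatible with given moments is determined by the Chebyshev–Markov theory [4]; see [5] for Gaussian moments. The method of [1] evaluates the matrix problem numerically, but gives no estimate in terms of $n$ and $k$.

For the norm of a random sign matrix, independence of logarithmic order already gives the correct scale [6], and finer bounds are proved in [7]. In the opposite direction, [8] constructs two rotation-invariant laws that are separated by the top eigenvalue but are nearly indistinguishable by polynomials of degree about $n^{1/3}$. The reference law there is designed for the purpose and the matching is approximate. Here the reference law is Gaussian and the matching is exact.

General results on polynomial threshold functions apply to the determinant, but the orders required in [9] grow at least exponentially with its degree. General lower bounds on Gaussian polynomial approximation are obtained in [10] by restriction to random circles, a method that works at the scale $1/k$. We instead restrict polynomials to the lines along which one singular value moves, and reach the scale $1/\sqrt{n+k}$.

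Several ingredients are borrowed. We use the distribution of the smallest singular value [11], the random test vector of [12], and Śniady's comparison theorem [13] with its real version [14]. Our upper bound truncates the Taylor series of a band-limited function, as in [15]. The Hermitian construction is related to the principle that fluctuations of an orthogonal polynomial ensemble depend on few recurrence coefficients [16]. To our knowledge, the three results above are new.

### 1.4 Paper organization

Sections 2 and 3 fix the notation and state the problem. Section 4 collects the tools. Sections 5, 6 and 7 treat nonsingularity, bifurcations and the exact threshold. Numerical consequences are given in Section 8, and the upper bound is proved in the Appendix. A $2\times2$ example accompanies the discussion.

## 2 Notation

Throughout, $n\ge2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A singular value decomposition is written $X=\sum_j s_ju_jv_j^*$, and
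$$X^{(j)}=X-s_ju_jv_j^*,\qquad N(X,r)=\#\{j:s_j\le r\}.$$
We set $\beta=1$ for real matrices and $\beta=2$ for complex ones. The elementary symmetric polynomials are $e_j$. The monic Hermite polynomials satisfy $h_{l+1}=xh_l-lh_{l-1}$ and $h_l'=lh_{l-1}$. The letters $c,C$ denote positive absolute constants, and $C_L$ depends only on $L$.

## 3 Problem setting

### 3.1 Uncertainty description

Let $A(\rho)=A_0+E(\rho)$, where $\rho$ lists the real coordinates of a matrix $E$. The matrix $E$ ranges over all real, all complex or all Hermitian $n\times n$ matrices. The last two cases fit the real setting of [1] through the usual real representation of size $2n$.

On the chosen space, let $G$ have density proportional to $\exp(-\|G\|_F^2/2)$, and put $X=A_0+G$. A different noise level amounts to rescaling $A_0$. Let $\mathcal P_k$ be the set of laws of $\rho$ such that
$$\mathbb E f(A(\rho))=\mathbb Ef(X)\quad\text{for every real polynomial } f \text{ of degree at most } k.$$

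### 3.2 Worst-case probability

**Problem 1 [Value of $k$ moments].** For $\mathcal D^c=\{0\}$ or $\mathcal D^c=\mathrm i\mathbb R$, determine how
$$\overline p_k=\sup_{P\in\mathcal P_k}\Pr\big(A(\rho)\text{ has an eigenvalue in }\mathcal D^c\big)$$
depends on $n$ and $k$. ■

In [1] the parameters are also confined to a compact set $\Delta$. By Richter's theorem [17], any law can be replaced by a finitely supported one without changing finitely many given expectations. Hence $\overline p_k$ is the limit of the quantity in [1] as $\Delta$ runs through growing balls.

**Example 1.** Take $n=2$, $A_0=0$, real perturbations and $\mathcal D^c=\{0\}$. If $u,v$ have independent uniform $\pm1$ entries, then $uv^\top$ is singular and has the Gaussian moments up to order three. Thus $\overline p_3=1$. ■

No nonzero nonnegative polynomial has Gaussian mean zero, so the Gaussian moment vector is interior to the moment space. At interior points strong duality holds [2, 3]:
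$$\overline p_k=\inf\big\{\mathbb Ef(X):\ \deg f\le k,\ f\ge0,\ f\ge1\text{ on matrices with an eigenvalue in }\mathcal D^c\big\}.\tag{1}$$
We call such polynomials $f$ *admissible*.

## 4 Moving one singular value

### 4.1 A sampling inequality

The first lemma is a local inequality of Plancherel–Pólya type. Its constants do not depend on the shift $b$, which is what allows arbitrary nominal matrices.

**Lemma 1.** Let $g(s)=q(s)e^{bs-s^2/2}$, where $b\in\mathbb R$ and $q$ is a real polynomial of degree at most $D$, with $D\ge1$. Put $T=4\sqrt D$ and $\psi(y)=\min(1,y^{-2})$. Then
$$|g(0)|\le\frac{2T}{\pi}\int_{\mathbb R}\big(\psi(Ts)+e^{-2D}\big)|g(s)|\,ds,\tag{2}$$
$$|g'(0)|\le CT^2\int_{\mathbb R}\big((1+T|s|)^{-4}+e^{-2D}\big)|g(s)|\,ds.\tag{3}$$

*Proof.* Write $g(s+b)=(2\pi)^{-1/2}e^{-s^2/2}\sum_{j\le D}a_jh_j(s)/\sqrt{j!}$. For a polynomial $P$ of degree at most $D$, Gaussian hypercontractivity [18] gives $\|P\|_4\le3^{D/2}\|P\|_2$. Hölder's inequality then gives $\|P\|_2\le3^D\|P\|_1$, that is, $\|a\|_2\le3^D\int|g|$. Therefore
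$$|\hat g(\xi)|\le e^{-\xi^2/2}\|a\|_2\Big(\sum_{j\le D}\frac{\xi^{2j}}{j!}\Big)^{1/2}\le(3\sqrt2)^De^{-\xi^2/4}\int|g|.$$
It follows that
$$\frac1{2\pi}\int_{|\xi|>T}|\xi|\,|\hat g(\xi)|\,d\xi\le\frac2\pi e^{-2D}\int|g|.$$
If $0\le\hat V\le1$ and $\hat V=1$ on $[-T,T]$, the right-hand side bounds both $|g(0)-(V*g)(0)|$ and $|g'(0)-(V'*g)(0)|$.

For (2), take the de la Vallée Poussin kernel $V(s)=(\cos Ts-\cos2Ts)/(\pi Ts^2)$, which satisfies $|V(s)|\le(2T/\pi)\psi(Ts)$. For (3), take $V(s)=TV_0(Ts)$, where $\hat V_0$ is a fixed smooth cutoff. ∎

### 4.2 A measure on singular matrices

Consider real or complex perturbations. Describe a singular matrix by unit left and right null vectors $u,v$ and a map $Y:v^\perp\to u^\perp$, extended by $Yv=0$. Let $y_1,\dots,y_{n-1}$ be the singular values of this map, and put $b=\operatorname{Re}u^*A_0v$.

The Jacobian of the singular value decomposition is proportional to $\prod_j s_j^{\beta-1}\prod_{j<l}|s_j^2-s_l^2|^\beta$ [19]. Apply this in size $n$, single out one singular value, and apply it backwards in size $n-1$. For every measurable $F\ge0$ we obtain
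$$\mathbb E\sum_{j}F(X,X^{(j)})=\int d\mu\int_{\mathbb R}F(Y+suv^*,Y)\,|s|^{\beta-1}\prod_{i=1}^{n-1}\Big|1-\frac{s^2}{y_i^2}\Big|^{\beta}e^{bs-s^2/2}\,ds,\tag{4}$$
where
$$d\mu=c_{n,\beta}\Big(\prod_i y_i^{2\beta}\Big)e^{-\|Y-A_0\|_F^2/2}\,dY\,du\,dv.$$

Let $\kappa(A_0)$ be the total mass of $\mu$. It is continuous in $A_0$. Dominated convergence in (4) gives
$$\frac2\beta\,\kappa(A_0)=\lim_{r\to0}\frac{\mathbb EN(X,r)}{r^\beta}=\lim_{r\to0}\frac{\Pr(s_{\min}(X)\le r)}{r^\beta}.\tag{5}$$
The limits agree because the part of (4) with $|s|\le r$ and $\min_i y_i\le r$ is $o(r^\beta)$. From the distribution of $s_{\min}(G)$ [11],
$$\kappa(0)=\frac{\Gamma(\frac{n+1}2)}{\sqrt2\,\Gamma(\frac n2)}\in\Big[\frac{\sqrt{n-1}}2,\frac{\sqrt n}2\Big]\quad(\beta=1),\qquad\kappa(0)=\frac n2\quad(\beta=2).\tag{6}$$

For $\beta=2$ we also need a second description. Regard $Y$ as a map $W:v^\perp\to\mathbb C^n$. The rectangular Jacobian [19] gives $dW\propto\prod_i y_i^2\,dY\,du$. Hence the image of $\mu$ in the variables $(v,W)$ is
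$$c'_n\det(W^*W)\,e^{-\|Y-A_0\|_F^2/2}\,dW\,dv.\tag{7}$$

**Lemma 2.** For every $A_0$:

(a) $\big(1-\frac{\|A_0\|^2}{n-1}\big)\kappa(0)\le\kappa(A_0)\le\kappa(0)$;

(b) if $\beta=1$, then $\int e_j(y_1^{-2},\dots,y_{n-1}^{-2})\,d\mu\le\kappa(A_0)\,(n-1)^j/(j!)^2$.

*Proof.* (a) We use the comparison theorem of [13] (complex case) and [14] (real case). It states that if $A,A'$ each have distinct singular values and $s_j(A)\le s_j(A')$ for all $j$, then their Gaussian perturbations can be coupled so that the same inequalities hold almost surely. By (5) and continuity,
$$\kappa(aI)\le\kappa(A_0)\le\kappa(0),\qquad a=\|A_0\|.$$

Let $\beta=1$ and let $B$ be the compression of $aI$ to a map $v^\perp\to u^\perp$. At least $n-2$ singular values of $B$ equal $a$, and $\|Y-aI\|_F^2\le\|Y-B\|_F^2+2a^2$. For a Gaussian $G'$ of size $n-1$, expansion in minors gives $\mathbb E\det(B+G')^2=\sum_j(n-1-j)!\,e_j(B^\top B)$, where $e_j$ is evaluated at the eigenvalues. Thus
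$$\frac{\kappa(aI)}{\kappa(0)}\ge e^{-a^2}\sum_{j\le n-2}\Big(1-\frac j{n-1}\Big)\frac{a^{2j}}{j!}\ge1-\frac{a^2}{n-1}.$$

For $\beta=2$, the same expansion in (7) gives
$$\frac{\kappa(aI)}{\kappa(0)}=e^{-a^2/2}\sum_{j\le n-1}\Big(1-\frac jn\Big)\frac{(a^2/2)^j}{j!}\ge1-\frac{a^2}{2n}.$$
The equality is a form of the Chalker–Mehlig formula [20].

(b) Given $u,v$, the matrix $Y$ has a shifted Gaussian law reweighted by $\prod_i y_i^2$. Let $M_j$ be the sum of the squared minors of $Y$ of order $n-1-j$, so that $M_j=e_j(y^{-2})\prod_iy_i^2$. The Hermite expansion shows that $\mathbb E\|\nabla P\|^2\le(\deg P)\,\mathbb EP^2$ for a polynomial $P$ under any shifted standard Gaussian law. Summing this over minors gives $(j+1)^2\,\mathbb EM_{j+1}\le(n-1)\,\mathbb EM_j$. Iterate, and integrate over $u,v$. ∎

### 4.3 Counting small singular values

**Lemma 3.** Let $M$ be an $n\times n$ matrix with columns $x_1,\dots,x_n$. Let $\Pi_i$ project onto three orthonormal eigenvectors belonging to the three smallest eigenvalues of $K_i=\sum_{l\ne i}x_lx_l^*$. Then
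$$N(M,r)\le2\cdot\mathbf 1\{s_{\min}(M)\le r\}+12r^2\sum_{i=2}^n\|\Pi_ix_i\|^{-2},$$
where the sum is omitted if $n=2$.

*Proof.* We may assume $N=N(M,r)\ge3$. Since $K_i\preceq MM^*$, the three smallest eigenvalues of $K_i$ are at most $r^2$. The $i$-th diagonal entry of $r^2(M^*M+r^2I)^{-1}$ is
$$\frac1{1+x_i^*(K_i+r^2I)^{-1}x_i}\le\min\Big(1,\frac{2r^2}{\|\Pi_ix_i\|^2}\Big).$$
The trace is at least $N/2$, so the entries with $i\ge2$ sum to at least $N/2-1\ge N/6$. ∎

## 5 Checking probabilistic nonsingularity

**Theorem 1.** Consider real perturbations and $\mathcal D^c=\{0\}$. For every real $A_0$ and all integers $k,L\ge1$,
$$\frac{\kappa(A_0)}{3\sqrt{2n+k}}\le \overline p_k\le C_L\left(\frac{\kappa(A_0)}{\sqrt k}+\Big(\frac nk\Big)^L\right).$$

*Proof.* The upper bound is proved in the Appendix. For the lower bound, let $f$ be admissible, and set $D=2n+k$ and $T=4\sqrt D$. For fixed $(u,v,Y)$, apply (2) to
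$$g(s)=f(Y+suv^\top)\prod_i\big(1-s^2/y_i^2\big)\,e^{bs-s^2/2}.$$
Here $g(0)=f(Y)\ge1$. Multiply the resulting inequality by
$$w(Y)=\Big(1+\sum_{i=1}^{n-1}\psi(Ty_i)\Big)^{-1}$$
and integrate against $\mu$. Since $f\ge0$, identity (4) gives
$$\int w\,d\mu\le\frac{2T}\pi\,\mathbb E\Bigg[f(X)\sum_{j}\frac{\psi(Ts_j)+e^{-2D}}{1+\sum_{i\ne j}\psi(Ts_i)}\Bigg].$$
Each denominator is at least $1$, and also at least $\sum_i\psi(Ts_i)$. The sum over $j$ is therefore at most $1+ne^{-2D}\le1.02$, for every $X$.

On the other hand, $\psi(Ty)\le(Ty)^{-2}$. Jensen's inequality and Lemma 2(b) with $j=1$ give
$$\int w\,d\mu\ge\frac{\kappa(A_0)}{1+(n-1)/T^2}\ge\frac{32}{33}\,\kappa(A_0).$$
Since $\frac8\pi\cdot1.02\cdot\frac{33}{32}<3$, we get $\mathbb Ef(X)\ge\kappa(A_0)/(3\sqrt D)$. The claim follows from (1). ∎

The weight $w$ is the key to the proof. Each matrix lies on $n$ of the lines used above, and $f$ may be large precisely where many singular values are small. The weight prevents such matrices from being counted repeatedly, while Lemma 2(b) shows that it discards little mass.

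**Corollary 1.** In the setting of Theorem 1, $\overline p_k\le C\sqrt{n/(n+k)}$ for every $A_0$. If $\|A_0\|^2\le(n-1)/2$, then also
$$\overline p_k\ge\frac1{12}\sqrt{\frac{n-1}{2n+k}}.$$

*Proof.* Combine Theorem 1 for $L=1$ with Lemma 2(a) and (6). For $k\le n$, the upper bound follows from $\overline p_k\le1$. ∎

**Example 2.** In the running example $\kappa(0)=\sqrt{\pi/8}$, so $\overline p_k\ge0.208/\sqrt{4+k}$. Even with all moments up to order $400$, invertibility of a $2\times2$ matrix cannot be guaranteed with probability $0.99$. ■

## 6 Checking the absence of bifurcations

As in [1], local bifurcations are excluded by showing that the Jacobian has no imaginary eigenvalue. Every frequency now offers a separate opportunity for instability.

**Theorem 2.** Consider complex perturbations and $\mathcal D^c=\mathrm i\mathbb R$. If $\|A_0\|\le\sqrt n/4$, then for all $k\ge1$
$$\overline p_k\ge\frac{c\,n}{\sqrt{n^2+k}}.$$

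*Proof.* Let $\Omega=[-\sqrt n/4,\sqrt n/4]$. For $\omega\in\Omega$, let $\mu_\omega$ be the measure of Section 4.2 for the nominal matrix $A_0-\mathrm i\omega I$, and put $Z=Y+\mathrm i\omega I$. Then $Z$ has the eigenvalue $\mathrm i\omega$. By Lemma 2(a) and (6), $\mu_\omega$ has mass at least $n/4$. Define
$$\Phi_Z(r)=\int_\Omega N(Z-\mathrm i\omega'I,r)\,d\omega'.$$

*Step 1: a bound on $\Phi_Z$.* We show that, under $\mu_\omega$ normalized to a probability,
$$\mathbb E\,\Phi_Z(r)\le C\big(\sqrt n\,r+n^{3/2}r^2\big).\tag{8}$$

Call a random vector *tilted* if its law is that of $x_0+\xi$, with $\xi$ standard complex Gaussian, reweighted by a sum of squared moduli of complex affine functions. Such a law is a mixture of laws with a single weight $|\alpha+a^*\xi|^2$. By Cauchy–Schwarz, this weight, once normalized, is at most $1+|e^*\xi|^2/2$ for a unit vector $e$. Hence every orthogonal projection of $x-x_0$ of dimension at most three has density and second moment bounded by an absolute constant.

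Fix $v$ and put $\zeta=\mathrm i(\omega'-\omega)\neq0$. In an orthonormal basis beginning with $v$,
$$M:=Z-\mathrm i\omega'I=Y-\zeta I=\begin{bmatrix}-\zeta&t\\0&M'\end{bmatrix}.$$
The weight $\det(W^*W)$ in (7) is a sum of squared moduli of minors, and each minor is affine in each column. So every column of $M$ after the first is tilted, conditionally on the other columns. Likewise, every column of $M'$ is tilted, conditionally on $t$ and the other columns. This holds in every orthonormal basis of $v^\perp$. In particular,
$$\mathbb E\|t\|^2\le2\|A_0-\mathrm i\omega I\|^2+Cn\le Cn.$$

Let $z\in v^\perp$ be a unit vector and complete it to a basis. Then $\|z^*M'^{-1}\|$ is the reciprocal of the distance from the column $M'z$ to the span of the other columns. The density bound gives
$$\Pr\big(\|z^*M'^{-1}\|\ge y\mid v,t\big)\le C/y^2.$$
Taking $z=t^*/\|t\|$ yields $\Pr(\|tM'^{-1}\|\ge y)\le Cn/y^2$. Next take $z$ uniform and independent, as in [12]. Then $\|z^*M'^{-1}\|\ge\|M'^{-1}\|/\sqrt{2n}$ with conditional probability at least $1/2$, so $\Pr(\|M'^{-1}\|\ge y)\le Cn/y^2$.

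Block inversion gives $\|M^{-1}\|\le(1+\|tM'^{-1}\|)/|\zeta|+\|M'^{-1}\|$. Hence
$$\Pr(s_{\min}(M)\le r)\le\min\big(1,Cnr^2/|\zeta|^2\big)+Cnr^2.$$
In Lemma 3, $\Pi_i$ depends only on the columns other than $x_i$, so $\mathbb E\|\Pi_ix_i\|^{-2}\le C$ for $i\ge2$. Thus $\mathbb EN(M,r)$ obeys the same bound, up to a constant factor. Integration over $\omega'$ proves (8).

*Step 2: a set of good matrices.* Put $D=2n^2+k$ and $T=4\sqrt D\ge n$. Let
$$\mathcal G=\big\{Z:\ \Phi_Z(2^{l+1}/T)\le C_0\,8^l\sqrt n/T\ \text{ for all integers }l\ge0\big\}.$$
By (8), $\mathbb E\Phi_Z(2^{l+1}/T)\le C4^l\sqrt n/T$. For a large absolute constant $C_0$, Markov's inequality and a union bound give $\mu_\omega(Z\in\mathcal G)\ge n/8$ for every $\omega\in\Omega$.

*Step 3: sampling.* Let $f$ be admissible. Apply (3) to
$$g(s)=s\,f(Z+suv^*)\prod_i\big(1-s^2/y_i^2\big)^2\,e^{bs-s^2/2}.$$
The polynomial factor has degree at most $k+4n-3\le D$, and $g'(0)=f(Z)\ge1$. Integrate over $\{Z\in\mathcal G\}$, use (4), and then integrate over $\omega$:
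$$\frac{n|\Omega|}8\le CT^2\,\mathbb E\Bigg[f(X)\int_\Omega\sum_j\big((1+Ts_j(\omega))^{-4}+e^{-2D}\big)\mathbf 1\{Z_j(\omega)\in\mathcal G\}\,d\omega\Bigg].\tag{9}$$
Here $s_j(\omega)$ are the singular values of $X-\mathrm i\omega I$, and $Z_j(\omega)=(X-\mathrm i\omega I)^{(j)}+\mathrm i\omega I$. Note that $\|Z_j(\omega)-X\|=s_j(\omega)$.

Fix $X$ and $l$. Consider the pairs $(\omega,j)$ with $s_j(\omega)\le2^l/T$ and $Z_j(\omega)\in\mathcal G$. If there is such a pair, then, since singular values are $1$-Lipschitz,
$$\Phi_X(2^l/T)\le\Phi_{Z_j(\omega)}(2^{l+1}/T)\le C_0\,8^l\sqrt n/T.$$
In every case, therefore, these pairs have total measure at most $C_08^l\sqrt n/T$.

Summing over dyadic ranges, the integral over $\Omega$ in (9) is at most
$$\sum_{l\ge0}16^{1-l}\,C_0\,8^l\frac{\sqrt n}T+n|\Omega|e^{-2D}\le C\frac{\sqrt n}T,$$
for every $X$. Since $|\Omega|=\sqrt n/2$, we obtain $\mathbb Ef(X)\ge cn/T$. The theorem follows from (1). ∎

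## 7 An exact threshold for Hermitian matrices

For Hermitian perturbations we can locate exactly the order at which the moments first exclude an always singular matrix.

**Theorem 3.** Consider Hermitian perturbations and $A_0=0$. The set $\mathcal P_k$ contains a law concentrated on singular matrices if and only if $k<2\lceil n/2\rceil$.

*Proof.* We start with the "only if" part. It is classical that $\mathbb E\det(xI+G)=h_n(x)$ [19]. For even $n$ this gives $\mathbb E\det G=h_n(0)\ne0$. For odd $n$, integration by parts gives $\mathbb E[\operatorname{tr}G\,\det G]=h_n'(0)\ne0$. In both cases, a polynomial of degree $2\lceil n/2\rceil$ vanishes on singular matrices and has nonzero Gaussian mean.

For the "if" part, let $k=2\lceil n/2\rceil-1$. We use a matrix $U\operatorname{diag}(\lambda)U^*$, with $U$ Haar unitary and independent of $\lambda$. Averaging over $U$ turns a polynomial of degree at most $k$ into a symmetric polynomial in $\lambda$ of degree at most $k$. It therefore suffices to find a random $\lambda$, with one coordinate zero, that gives these symmetric polynomials their Gaussian means.

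*Step 1: a formula for the means.* Let $\nu$ be a measure on $\mathbb R$ with monic orthogonal polynomials $p_l$. Its $d$-point ensemble is the law proportional to $\prod_{a<b}(\lambda_a-\lambda_b)^2\prod_a d\nu(\lambda_a)$. The eigenvalues of $G$ form this ensemble for $p_l=h_l$ and $d=n$.

Let $\Pi$ project polynomials onto those of degree less than $d$, along the span of $p_d,p_{d+1},\dots$. Let $\pi(l,j)$ be the coefficient of $x^j$ in $\Pi x^l$. For $0\le l_1<\dots<l_d$, the Schur polynomial
$$S_{\mathbf l}=\det[\lambda_a^{l_b}]\,/\det[\lambda_a^{b-1}]$$
is homogeneous of degree $\sum_b(l_b-b+1)$, and these polynomials span the symmetric ones. Andréief's identity [19] gives
$$\mathbb ES_{\mathbf l}=\frac{\det\big[\int x^{l_b+j-1}d\nu\big]}{\det\big[\int x^{b+j-2}d\nu\big]}=\det\big[\pi(l_b,j-1)\big]_{b,j=1}^d.\tag{10}$$
From now on $\Pi$ and $\pi$ refer to the Hermite case with $d=n$.

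*Step 2: the construction.* Define
$$q_{n-1}=h_{n-1}-h_{n-1}(0),\qquad q_n=h_n-h_n(0),\qquad q_{l+1}=xq_l-lq_{l-1}\quad(l\ge n).$$
All these polynomials vanish at zero, so $q_l=xr_{l-1}$ with $r_{l-1}$ monic. We claim that the zeros of $r_{n-2}$ and $r_{n-1}$ are real and strictly interlace. This is trivial for $n=2$, so let $n\ge3$.

Following Sonin's argument [21], note that
$$(h_n^2+nh_{n-1}^2)'=2nx\,h_{n-1}^2.$$
Thus $h_n^2+nh_{n-1}^2$ has a strict global minimum at $0$.

- If $n$ is even, the zeros $y$ of $r_{n-2}$ are the nonzero zeros of $h_{n-1}$. At these points $|h_n(y)|>|h_n(0)|$, so $r_{n-1}(y)$ has the sign of $h_n(y)/y$.
- If $n$ is odd, the zeros $y$ of $r_{n-1}$ are the nonzero zeros of $h_n$. At these points $|h_{n-1}(y)|>|h_{n-1}(0)|$, so $r_{n-2}(y)$ has the sign of $h_{n-1}(y)/y$.

In both cases the signs alternate, because Hermite zeros interlace and division by $y$ compensates for the omitted zero. The sign at the largest $y$ is negative in the first case and positive in the second. This proves the claim.

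By Wendroff's theorem [22], two strictly interlacing monic polynomials are consecutive terms of a three-term recurrence with positive coefficients. Our forward recurrence also has positive coefficients. By Favard's theorem [4], the $r_l$ are then orthogonal polynomials of some measure $\nu'$. Let $\lambda$ consist of $0$ and the $(n-1)$-point ensemble of $\nu'$.

*Step 3: the means agree.* Let $\Pi'$ project onto degrees less than $n$ along the span of $q_n,q_{n+1},\dots$, and let $\pi'(l,j)$ be its coefficients. Then $\Pi'1=1$ and $\Pi'(xp)=x\,\Pi''p$, where $\Pi''$ is the projection of Step 1 for $\nu'$ and $d=n-1$.

If $l_1>0$, then $S_{\mathbf l}(\lambda)=0$. If $l_1=0$, it is the Schur polynomial of the other $n-1$ points with indices $l_2-1,\dots,l_n-1$. In both cases (10) gives
$$\mathbb ES_{\mathbf l}(\lambda)=\det\big[\pi'(l_b,j-1)\big].\tag{11}$$

The recurrence shows that $\deg(q_l-h_l)\le l-k-1$ for $l\ge n$. Moreover, $(\Pi-\Pi')h_l$ equals $\Pi'(q_l-h_l)$ for $l\ge n$, and vanishes for $l<n$. Neither projection raises degrees. Hence $\pi(l,j)=\pi'(l,j)$ whenever $l-j\le k$, and both vanish when $j>l$.

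Suppose $\deg S_{\mathbf l}\le k$. In any nonzero term of the determinant (10) or (11), the differences $l_b-(j-1)$ are nonnegative and sum to $\deg S_{\mathbf l}$. Each is therefore at most $k$, and the two determinants coincide. ∎

**Corollary 2.** In the setting of Theorem 3, let $\mathcal D^c=\{0\}$, fix $k$, and confine $\rho$ to a sufficiently large closed ball $\Delta$. The upper probability of [1] equals $1$ if and only if $k<2\lceil n/2\rceil$.

*Proof.* Below the threshold, Richter's theorem makes the law of Theorem 3 finitely supported. Conversely, the supremum is attained because $\Delta$ is compact and the singular set is closed. A value of $1$ would thus give a law concentrated on singular matrices. ∎

## 8 Applications and examples

For real perturbations, Theorem 1 shows that a guarantee $\overline p_k\le\varepsilon$ of nonsingularity requires
$$k\ge\frac{\kappa(A_0)^2}{9\varepsilon^2}-2n.$$
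For $A_0=0$, formula (6) gives the following necessary orders.

| $n$ | $\kappa(0)$ | probability $0.95$ | probability $0.99$ |
|---|---|---|---|
| 2 | 0.627 | $k\ge14$ | $k\ge433$ |
| 4 | 0.940 | $k\ge32$ | $k\ge974$ |
| 10 | 1.542 | $k\ge86$ | $k\ge2623$ |

The second row answers the question of Section 1.1 from below. There are $\binom{48}{16}>2\cdot10^{12}$ moments of order at most $32$ in $16$ parameters. The hierarchy of [1] needs a relaxation order of at least $16$ merely to express them.

## 9 Conclusions

We have quantified what Gaussian moments reveal about two kinds of instability that have Gaussian probability zero. When the nominal matrix is small compared with the norm of the perturbation, in the sense of Corollary 1 and Theorem 2:

- nonsingularity under real perturbations is guaranteed at a small risk $\varepsilon$ by moments up to order $Cn/\varepsilon^2$, and this order is necessary up to a constant;
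- absence of imaginary eigenvalues under complex perturbations requires order at least $cn^2/\varepsilon^2$.

For centred Hermitian perturbations, moments of order below $2\lceil n/2\rceil$ give no guarantee of nonsingularity at all.

We have not proved an upper bound matching Theorem 2, nor a version of that theorem for real perturbations. The exact threshold for real symmetric matrices also remains open.

## Appendix: The upper bound in Theorem 1

By enlarging $C_L$ we may assume $k\ge2n$. Put $m=\lfloor k/2\rfloor\ge n$, $\ell=2L$ and $\theta=c_0\sqrt k$, where $c_0$ is a small absolute constant. We use the bound $\Pr(\|G\|>2\sqrt n+r)\le e^{-r^2/2}$ from [23]. It implies $\mathbb E\|G\|^{2m}\le(Cm)^m$.

*An admissible polynomial.* Let
$$\varphi(x)=\Big(\frac{\sin(\theta x/\ell)}{\theta x/\ell}\Big)^\ell,\qquad H(X)=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}.$$
The function $\varphi$ is an average of functions $e^{\mathrm itx}$ with $|t|\le\theta$. For symmetric $H_0,H_1$, Duhamel's formula bounds the $m$-th derivative of $\tau\mapsto e^{\mathrm it(H_0+\tau H_1)}$ by $|t|^m\|H_1\|^m$.

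Let $Q(X)$ be the Taylor polynomial of degree $m-1$ of $\varphi(H(X))$ at $A_0$. Writing $G=X-A_0$, we have for every $X$
$$\|\varphi(H(X))-Q(X)\|^2\le\eta(X):=\frac{\theta^{2m}}{(m!)^2}\operatorname{tr}\big((G^\top G)^m\big).$$
If $X$ is singular, then $\|\varphi(H(X))\|\ge1$. Hence $f=2\|Q\|_F^2+2\eta$ is admissible. Since $H(X)$ has eigenvalues $\pm s_j$,
$$\mathbb Ef(X)\le8\,\mathbb E\sum_j\varphi(s_j)^2+(8n+2)\,\mathbb E\eta.$$
For small $c_0$ we have $\mathbb E\eta\le n(C\theta^2/m)^m\le ne^{-k}$. The last term is therefore at most $C_Lk^{-L}$.

*The main term.* Put $R=4(nk)^{1/4}\ge4\sqrt n$. We split $\mathbb E\sum_j\varphi(s_j)^2$ into three parts.

1. The event $\|G\|>R$ contributes at most $ne^{-R^2/8}\le C_Lk^{-L}$.

2. Consider the singular values above $1/R$. A shifted three-dimensional Gaussian vector has bounded inverse second moment, so Lemma 3 gives $\mathbb EN(X,r)\le2+Cnr^2$. Use $\varphi(s)^2\le(\ell/(\theta s))^{2\ell}$ and sum over dyadic ranges. The contribution is at most $C_L(R/\theta)^{2\ell}\le C_L(n/k)^L$.

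3. For the rest, apply (4) with $|s|\le1/R$ and $|s-b|=|u^\top Gv|\le R$. Then $bs-s^2/2=s^2/2-s(s-b)\le2$. By Lemma 2(b),
$$\int\prod_i\big(1+s^2/y_i^2\big)\,d\mu\le\kappa(A_0)\,e^{ns^2}\le e\,\kappa(A_0).$$
The contribution is at most $e^3\kappa(A_0)\int\varphi^2\le C_L\,\kappa(A_0)/\sqrt k$.

Adding the three parts and using (1) proves the bound. ∎
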